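# Pivot Pruning: Lower Bounds for Merging Grids in DBSCAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** GriT-DBSCAN decides whether two grids merge by repeatedly discarding points with a triangle test and an angle test. In fixed dimension $d$, its authors bound the number of iterations by $O(\tau^{-d})$, where $\tau$ is the relative margin of the input. We study how far this exponent can be lowered by procedures of the same kind. Such a procedure may choose $k$ pivots anywhere in space in each step, and discard every point whose lack of neighbors follows from the distances to those pivots. We prove that the optimal exponent is $d-2$ for one pivot when $d\ge3$. For two pivots, the number that GriT-DBSCAN uses, it is
$$d-\frac72+\frac1{d-2}\qquad(d\ge6).$$
The lower bounds are unconditional, and an explicit algorithm matches them up to logarithmic factors. Discarding boxes instead gives exponent at most $(d-1)/2$. We also show that GriT-DBSCAN's own procedure has exponent exactly $d-1$ for $d\ge2$, and can take quadratic time in the plane.

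## 1 Introduction

DBSCAN [2] forms clusters by joining dense points that lie within distance $\epsilon$. Grid-based implementations cut space into cubes of diameter $\epsilon$, called grids. Their most expensive task is to decide whether the core points of two neighboring grids come within distance $\epsilon$.

Huang, Ma, Liu and Liu [1] solve this task with a procedure called FastMerging. It picks a point and its nearest neighbor in the other grid, and uses these two pivots to discard points that have no neighbor there. An iteration takes linear time. They observe at most 11 iterations in experiments and prove a bound of $O(\tau^{-d})$, where the margin $\tau$ measures how narrowly a point can miss having a neighbor.

This bound might be improved by a better analysis, by better pivots, or by stronger tests. We measure what each can achieve.

- We give lower bounds for all procedures that prune with $k$ pivots per step, even when the pivots are chosen with full knowledge of the input. The main one is $\Omega(\tau^{-(d-7/2+1/(d-2))})$ for two pivots and $d\ge5$.
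- We give an algorithm that matches these bounds up to logarithmic factors for $k=1$, $d\ge3$, and for $k=2$, $d\ge6$.
- We determine the worst case of FastMerging up to a constant factor.

**Table 1.** Exponent of $1/\tau$ in the worst-case number of steps.

| Procedure | Exponent | Range |
|---|---|---|
| FastMerging, as analyzed in [1] | at most $d$ | |
| FastMerging | exactly $d-1$ | $d\ge2$ |
| Best with one pivot | exactly $d-2$ | $d\ge3$ |
| Best with two pivots | exactly $d-\frac72+\frac1{d-2}$ | $d\ge6$ |
| Best with $k$ pivots | between $d-2k$ and $d-k-1$ | $d\ge2k+1$ |
| Pruning by boxes | at most $(d-1)/2$ | $d\ge2$ |

For $d=7$, the largest dimension tested in [1], the known exponent is 7. The true exponent of FastMerging is 6, the best possible with two pivots is 3.7, and boxes achieve 3.

Section 2 discusses earlier work, and Section 3 defines the model. Sections 4 and 5 prove the lower and upper bounds. Section 6 analyzes FastMerging, and Section 7 concludes.

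## 2 Related work

### 2.1 Grid-based Algorithms

For constant $MinPts$, exact DBSCAN takes $O(n\log n)$ time in the plane [3] and, by recent work, near-linear expected time in three dimensions [5]. Gan and Tao [4] showed that it is as hard as Hopcroft's problem for $d\ge5$. In superconstant dimension, bichromatic closest pair needs essentially quadratic time under SETH [6]. With margin $\tau$, the merging problem can be solved in $O(n\tau^{-d/4-\alpha})$ expected time for every $\alpha>0$ [7].

These results concern the running time of general algorithms. They do not determine how many pruning steps are needed. Conversely, our lower bounds concern pruning procedures, and we claim no new running time record.

### 2.2 Pivot-based Pruning

Connor, Vadicamo and Rabitti [8] derive a lower bound on a Euclidean distance from the distances to $k$ pivots. Our model grants a procedure exactly this bound. Hetland [9] relates the optimal choice of pivots in metric search to minimum dominating sets. Pestov [10] proves lower bounds for metric trees as the dimension grows.

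We know of no earlier lower bound in terms of the margin for pivot pruning of two sets against each other.

### 2.3 Convex Approximation

The exponent $(d-1)/2$ is classical in convex approximation, and our boxes are variants of the Macbeath regions used to attain it [7, 11]. Arya, Malamatos and Mount [12] showed that corners make approximate range searching harder, and corners also drive our constructions. We borrow two tools: a greedy construction of a bounding box, as in [13], and Klartag's device of integrating the Hessian determinant of a logarithmic Laplace transform [14].

## 3 Preliminaries

The dimension $d\ge2$ is fixed, and $\tau>0$ is sufficiently small. Constants $c,C>0$ and implied constants may depend on $d$ and on other fixed constants, but never on $\tau$ or the input.

### 3.1 The Merging Problem

**Definition 1.** An *instance* consists of a finite red set $A$ and a finite blue set $B$, with $n$ points in total. They lie in two grids of side $\epsilon/\sqrt d$ whose distance is at most $\epsilon$. The task is to decide whether $MinDist(A,B)\le\epsilon$. The instance has *margin* $\tau$ if no red point $x$ satisfies $\epsilon<dist(x,B)<(1+\tau)\epsilon$.

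The margin corresponds to the parameter in [1, Theorem 3], divided by $\epsilon$. Each color has diameter at most $\epsilon$, and all red–blue distances are at most $3\epsilon$. A point is *live* until it is discarded.

Each construction below places the two colors within $O(\mu)$ of two points at distance $\epsilon$, where $\mu$ is a small constant. A rigid motion takes these points to the centers of two diagonally adjacent grids, so the construction is an instance.

### 3.2 FastMerging

FastMerging starts at a random red point $p$ and finds the nearest live point $q$ of the other color. If $|p-q|\le\epsilon$, it answers yes. Otherwise it discards every live point $x$ of $p$'s color that satisfies one of two tests:

- the *triangle test*, $|x-p|<|p-q|-\epsilon$;
- the *angle test*, $\angle(q-p,x-p)>\lambda$.

Here
$$\lambda=\max_y\Big(\arcsin\frac{\epsilon}{|y-p|}+\angle(q-p,y-p)\Big),$$
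with $y$ ranging over the live points of the other color. Every point of space that satisfies either test is farther than $\epsilon$ from all these $y$.

The procedure then repeats from $q$ with the colors exchanged. Two such calls form an iteration. It answers no when one color is exhausted.

### 3.3 Pivot Steps

**Definition 2.** A *$k$-pivot step* chooses any $k$ points of $\mathbb R^d$ as pivots. The *orbit* $\mathcal O(x)$ is the set of points having the same distance as $x$ to each pivot. The step may discard any live points $x$, of either color, for which $\mathcal O(x)$ is farther than $\epsilon$ from every live point of the other color.

Let $L$ be the affine hull of the pivots, and let $x^\perp$ be $x$ minus its projection on $L$. Orbits are obtained by applying the isometries that fix $L$ pointwise. Hence $dist(\mathcal O(x),\mathcal O(y))=dist(\mathcal O(x),y)$, and
$$dist(\mathcal O(x),y)^2=|x-y|^2-2\big(|x^\perp||y^\perp|-\langle x^\perp,y^\perp\rangle\big).\tag{1}$$

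This is the strongest lower bound on $|x-y|^2$ that follows from the pivot distances alone. Definition 2 therefore covers every sound test based only on distances to the current pivots. It does not cover tests that combine stored distances from several steps. Each call of FastMerging is a 2-pivot step with pivots $p$ and $q$.

**Definition 3.** For an instance with $MinDist(A,B)\ge(1+\tau)\epsilon$, consider the least number of $k$-pivot steps that exhaust one color. Let $K_k(\tau)$ be the supremum of this number over all such instances.

## 4 The lower bounds

### 4.1 Motivation

Suppose that $x$ almost touches the $\epsilon$-balls of $k+1$ points in independent directions. Its orbit is a sphere of dimension $d-k$, which cannot be tangent to all these balls. So $x$ can be discarded only if its orbit is tiny.

The difficulty is that discarding points of one color removes such corners for the other color. We therefore build the instance from small *frames*, in which every point is held in a corner by other points of the same frame. A frame is *intact* while all its points are live. Exhausting a color breaks every frame, so it suffices to bound how many intact frames one step can break.

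### 4.2 Constructing the Frames

Let $d\ge2k+1$ and write $\mathbb R^d=(\mathbb R^2)^k\times\mathbb R^{d-2k}$. Put
$$h=15\tau,\qquad \epsilon^2=5-9h.$$
A squared distance of at least $5-8h$ then gives a distance of at least $(1+\tau)\epsilon$.

Take $v\in(0,\mu]^k$ and $z\in\mathbb R^{d-2k}$ with
$$2|v|^2+5|z|^2=1.\tag{2}$$
The coordinates $z_2,z_3,\dots$ lie in $[0,\mu]$. The coordinate $z_1\ge0.4$ is determined by (2), and is a Lipschitz function of the others.

**Definition 4.** The *frame* $(v,z)$ consists of

- the red points $(v_1\alpha_1,\dots,v_k\alpha_k,\,z)$, with $\alpha_i\in\{(\pm1,\pm1)\}$;
- the blue points $(4v_1\beta_1,\dots,4v_k\beta_k,\,6z)$, with $\beta_i\in\{(\pm1,0),(0,\pm1)\}$.

The *role* of a point is its color together with its tuple $\alpha$ or $\beta$. There are $O(1)$ roles.

Let $x$ be red in the frame $(v,z)$ and $y$ blue in the frame $(v',z')$. Expanding and using (2) gives
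$$|x-y|^2=5+4|v-v'|^2+6|z-z'|^2+2\big(4\langle v,v'\rangle+6\langle z,z'\rangle-\langle x,y\rangle\big).\tag{3}$$
The last bracket is nonnegative because $\langle\alpha_i,\beta_i\rangle=\pm1$. Thus $|x-y|^2\ge5$. Equality holds within one frame when $\langle\alpha_i,\beta_i\rangle=1$ for all $i$, and we then call the two points *contacts*.

A point $x$ of either color has two choices of contact in each plane. For each role, fix a contact $y_0$, and let $y_i$ be the contact that differs from $y_0$ only in plane $i$. Put $w_i=y_i-x$.

The vector $(w_i-w_0)/v_i$ lies in plane $i$ and has length $2$ or $4\sqrt2$. The component of $w_0$ orthogonal to all the planes has length $5|z|\ge2$. Consequently, the vectors
$$w_0,\ \frac{w_1-w_0}{v_1},\ \dots,\ \frac{w_k-w_0}{v_k}\tag{4}$$
have bounded lengths and span a parallelepiped of volume at least 1.

Enlarging $L$ only shrinks the orbits, so we assume $\dim L=k-1$.

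**Lemma 1.** Suppose a $k$-pivot step discards a point $x$ of an intact frame, or of an intact congruent copy of a frame. Suppose $\rho=|x^\perp|>0$, and let $\Pi$ be the $k$-dimensional space spanned by $x^\perp$ and the directions of $L$. Then every $w_i$ is within
$$\delta=6\sqrt{h/\min(\rho,1)}$$
of $\Pi$. Moreover, $\min(\rho,1)\le Ch/\min_i v_i^2$.

*Proof.* Write $y_i^\perp=m\,x^\perp/\rho+g$ with $g\perp\Pi$, so that $|g|=dist(w_i,\Pi)$. The contact $y_i$ is live, so (1) gives $2\rho(|y_i^\perp|-m)<9h$. Also $|y_i^\perp|\le\rho+3$. Therefore
$$|g|^2=(|y_i^\perp|-m)(|y_i^\perp|+m)\le\frac{9h(\rho+3)}{\rho}\le\delta^2.$$

It follows that the $k+1$ vectors (4) are within $2\delta/\min_i v_i$ of $\Pi$. By the bounds on their lengths and volume, one of them is at distance at least $c$ from $\Pi$. Hence $\delta\ge c\min_i v_i$, which gives the second claim. ∎

### 4.3 Any Number of Pivots

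**Theorem 1.** If $d\ge2k+1$, then $K_k(\tau)=\Omega(\tau^{-(d-2k)})$.

*Proof.* Take all frames with $v_i\in h\mathbb Z\cap[\mu/2,\mu]$ for every $i$ and $z_j\in h\mathbb Z\cap[0,\mu]$ for $j\ge2$. There are $\Theta(h^{-(d-k-1)})$ of them, and (3) gives the required minimum distance.

By Lemma 1, a point discarded from an intact frame lies within $O(h)$ of $L$. Points of one role are $h$-separated and lie in a bounded set. So a step breaks $O(h^{-(k-1)})$ frames, and $\Omega(h^{-(d-2k)})$ steps are needed. ∎

### 4.4 Two Pivots

For two pivots, we shrink the second plane of each frame to a scale $\theta$. This blunts the corners but makes room for many rotated copies. The scale is chosen so that the two ways of discarding a point, very near the pivot line or away from it, obey the same bound.

**Theorem 2.** If $d\ge5$, then $K_2(\tau)=\Omega\big(\tau^{-(d-7/2+1/(d-2))}\big)$.

*Proof.* Let $k=2$ and $\theta=h^{1/(2d-4)}$. Note that $\theta\to0$ and $h/\theta^2\to0$ as $h\to0$.

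Let $E$ be the 3-dimensional space spanned by the second plane and the $z_1$-axis. Choose $\Theta(\theta^{-2})$ unit vectors $\omega\in E$, called *axes*, within angle $\mu$ of the $z_1$-axis and at pairwise angles at least $12\theta$. For each, fix a rotation $T_\omega$ of $E$ taking the $z_1$-axis to $\omega$.

Take every axis $\omega$ and all parameters
$$v_1\in h\mathbb Z\cap[\tfrac\mu2,\mu],\qquad v_2\in h\mathbb Z\cap[\tfrac\theta2,\theta],$$
$$z_2,\dots,z_{d-4}\in h\mathbb Z\cap[0,\mu],\qquad \varphi\in\tfrac h\theta\mathbb Z\cap[0,\tfrac h{\theta^2}].$$
For each choice, form the frame $(v,z)$, rotate its second plane by $\varphi$, and apply $T_\omega$. The number of resulting frames is
$$\Theta\Big(\theta^{-2}\cdot\frac1h\cdot\frac\theta h\cdot h^{-(d-5)}\cdot\frac1\theta\Big)=\Theta\big(\theta^{-2}h^{-(d-3)}\big).\tag{5}$$

**First, we check that all squared red–blue distances are at least $5-8h$.** The rotations preserve norms, so (3) still holds. They affect only the components $x_E,y_E$ in $E$. It therefore suffices to show
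$$\langle x_E,y_E\rangle\le4v_2v_2'+6z_1z_1'+4h.$$

If the two axes agree, the left side is at most $4v_2v_2'(1+|\varphi-\varphi'|)+6z_1z_1'$. The claim follows from $v_2v_2'|\varphi-\varphi'|\le h$.

Otherwise, let $\chi\le4\theta$ and $\chi'\le2\theta$ be the angles of $x_E$ and $y_E$ with their own axes. The angle between $x_E$ and $y_E$ is at least $12\theta-\chi-\chi'\ge\chi+\chi'$. Hence
$$\langle x_E,y_E\rangle\le|x_E||y_E|\cos\chi\cos\chi'=6z_1z_1'.$$

**Second, we compare points of one role.** Let $x,x'$ have the same role in different frames, with contact vectors $w_i,w_i'$, and put $D=|x-x'|$. We claim that
$$D=\Theta\big(|v-v'|+|z-z'|+\theta|\varphi-\varphi'|+|\omega-\omega'|\big).\tag{6}$$

For equal axes, this follows by using polar coordinates in the second plane, where the radius is $\Theta(\theta)$.

For different axes, $x_E$ equals $z_1\omega$ or $6z_1\omega$ up to $O(\theta)$, and $\theta=O(|\omega-\omega'|)$. This gives the upper bound. The angle between $x_E$ and $x_E'$ is at least $\angle(\omega,\omega')/3$, so $|\omega-\omega'|$ and $\theta$ are $O(D)$. This also bounds the terms in $v_2$ and $\varphi$. The parameters $v_1,z_2,z_3,\dots$ can be read from the coordinates outside $E$, and $z_1$ is Lipschitz in the others. This proves (6).

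Since (6) holds for every role, including those of the contacts, we obtain:

- (a) $D\ge ch$, and $D\ge c\theta$ if the axes differ;
- (b) $|w_i-w_i'|\le CD$.

The inequality $|x'-(x+w_i)|^2\ge5-8h$ gives $2\langle x'-x,w_i\rangle\le D^2+8h$. Exchanging $x$ and $x'$ and using (b) bounds the opposite sign. Thus:

- (c) $|\langle x-x',w_i\rangle|\le C(D^2+h)$.

Now fix a step, with pivot line $L$, and fix a role. Consider the points of this role that the step discards from intact frames. Call such a point *near* if $|x^\perp|\le Mh$, and *far* otherwise. The constant $M$ is chosen below.

**Third, we show that there are $O(h^{-1/2})$ near points.** By (2), the unrotated points of one color lie on an ellipsoid $Q=1$. The diagonal form $Q$ has weights $1,1,5$ on the two planes and on $z$ for red, and weights $\frac18,\frac18,\frac5{36}$ for blue.

We use a simple fact. If the eigenvalues of a quadratic form are at least $c$, then the points of a line where its value is within $s$ of 1 form at most two intervals of length $O(\sqrt s)$.

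Points with axis $\omega$ satisfy $Q(T_\omega^{-1}x)=1$. So the near ones project into two intervals of $L$ of length $O(\sqrt h)$. By (a), there are $O(h^{-1/2})$ near points for each axis.

To count the axes, let $Q'$ be obtained from $Q$ by giving the second plane the weight of $z$. This form is invariant under rotations of $E$, so all points of the role satisfy $Q'(x)=1+O(\theta^2)$. As $h\le\theta^2$, the near points lie in two sets of diameter $O(\theta)$. By (a), only $O(1)$ axes occur.

**Fourth, we show that there are $O(h^{-1/2})$ far points.** Here the constants $C$ do not depend on $M$. Let $x$ be far, with $\rho=|x^\perp|$. Lemma 1 gives $\rho\le Ch/\theta^2<1$.

Let $N_x=\operatorname{span}(w_0,w_1)$, and let $P_x$ be the projection onto $N_x^\perp$. Since $v_1\ge\mu/2$, the vectors $w_0,w_1$ span an area of at least $c$. By Lemma 1, every unit vector of $N_x$ is within $C\sqrt{h/\rho}$ of $\Pi$. Both spaces have dimension two, so the same holds with the two spaces exchanged. For the unit direction $\ell$ of $L$, this gives
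$$|P_x\ell|\le C/\sqrt M,\qquad |P_xx^\perp|\le C\sqrt{h\rho}\le Ch/\theta.$$

Let $x'$ be another far point, at distance $D$. We have $x-x'=s\ell+x^\perp-x'^\perp$ with $|s|\le D$. By (b), $\|P_x-P_{x'}\|\le CD$. Hence
$$|P_x(x-x')|\le C\Big(\frac D{\sqrt M}+\frac h\theta+\frac h{\theta^2}D\Big).$$
By (c), the component of $x-x'$ in $N_x$ has length at most $C(D^2+h)$. Choosing $M$ large and then $h$ small, we obtain
$$D\le D/2+CD^2+Ch/\theta.$$
So either $D\ge c$ or $D=O(h/\theta)$.

The instance is bounded, so the far points fall into $O(1)$ groups of diameter $O(h/\theta)$. By (c), each group has extent $O(h)$ in two orthogonal directions. By (a), it contains $O(\theta^{-(d-2)})=O(h^{-1/2})$ points.

A step therefore breaks $O(h^{-1/2})$ frames. Dividing (5) by this number, with $\theta^{-2}=h^{-1/(d-2)}$, proves the theorem. ∎

## 5 The matching algorithm

From now on, $\epsilon=1$. We first build a box around a red point, then show how to discard it by pivot steps, and finally bound the total cost.

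### 5.1 Constructing the Boxes

For a point $p$ with $dist(p,B)>1$, define
$$s_b(p)=|p-b|^2-1,\qquad t_p=\min_{b\in B}s_b(p).$$
Let $Z_p$ consist of all unit vectors and all vectors $(b-p)/\sqrt{s_b(p)}$. It defines a norm
$$\|u\|_p=\max_{\zeta\in Z_p}|\langle u,\zeta\rangle|\ \ge |u|.$$

For $i=0,\dots,d-1$, choose $\zeta_i\in Z_p$ whose component orthogonal to $e_0,\dots,e_{i-1}$ is longest. Write this component as $e_i/a_i$, with $|e_i|=1$ and $a_i>0$. This takes $d$ scans of $B$.

Put $u_i=\langle u,e_i\rangle$. Every $\zeta\in Z_p$ has $|\langle\zeta,e_i\rangle|\le1/a_i$. Testing $u$ against $\zeta_i$ gives $|u_i|/a_i\le\|u\|_p+\sum_{j<i}|u_j|/a_j$. Therefore
$$2^{-d}\max_i\frac{|u_i|}{a_i}\le\|u\|_p\le d\max_i\frac{|u_i|}{a_i}.\tag{7}$$

Let $p$ be red, so that $t_p\le8$. The longest vector of $Z_p$ comes from a nearest blue point $q$ and has squared length $1+1/t_p$. Hence
$$\sqrt{t_p}/3\le a_0\le\sqrt{t_p},\qquad a_0\le a_1\le\dots\le a_{d-1}\le1.\tag{8}$$
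For each $b\in B$, we have $|b-q|\le1\le|b-p|$, and the law of cosines gives
$$\langle b-p,e_0\rangle\ge1/2.\tag{9}$$

The *box* of $p$ is
$$X_p=\Big\{p+u:\ |u_i|\le\frac{a_i\sqrt{t_p}}{8d}\ \text{ for all } i\Big\}.$$

**Lemma 2.** Suppose $\|x-p\|_p\le\sqrt{t_p}/8$, as holds for $x\in X_p$. Then $\frac12\le s_b(x)/s_b(p)\le\frac32$ for all $b$. Moreover, $\|\cdot\|_x$ and $\|\cdot\|_p$ agree within a factor of 2.

*Proof.* Expanding the square gives
$$|s_b(x)-s_b(p)|\le\sqrt{t_ps_b(p)}/4+t_p/64\le s_b(p)/2.$$
Also, $\langle u,b-x\rangle$ and $\langle u,b-p\rangle$ differ by at most $|u|\sqrt{s_b(p)}/8$. The two ratios of the norms are thus at most $\frac98\sqrt2$ and $\sqrt{3/2}+\frac18$. ∎

**Algorithm 1: BoxMerging**

1. If no red point is live, answer no.
2. Pick any live red point $p$. If $dist(p,B)\le1$, answer yes.
3. Discard the red points in $X_p$, and return to line 1.

By Lemma 2, only points without a blue neighbor are discarded, so the answer is correct. The algorithm does not need to know $\tau$.

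### 5.2 Discarding a Box with Pivots

**Lemma 3.** Let $1\le k\le d-1$. Let $I\subseteq\{1,\dots,d-1\}$ have $d-k$ elements, and put $a=\min_{i\in I}a_i$. The red points of $X_p$ can be discarded by $O\big(\prod_{i\in I}(a_i/a)\big)$ $k$-pivot steps.

*Proof.* Write $t=t_p$ and $s_b=s_b(p)$, and let $\gamma$ be a small constant. Cut $X_p$ into pieces with side at most $\gamma^2t$ along $e_0$, and at most $\gamma^2a\sqrt t$ along each $e_i$ with $i\in I$. Make no cuts in the other $k-1$ directions. By (8), the number of pieces is as stated.

Consider a piece with center $x_0$, and put $\rho=\gamma a^2$. Choose pivots spanning the flat $L$ through $x_0-\rho e_0$ that is parallel to the uncut directions. Let $x$ lie in the piece, and let $b\in B$. The implied constants below do not depend on $\gamma$.

Since $t\le9a^2$, the vector $x^\perp$ has length $O(\rho)$ and $e_0$-component at least $\rho/2$. Its angle with $e_0$ is $O(\sqrt t/a)$.

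The vector $b^\perp$ has length $O(1)$. By (9), its $e_0$-component is at least $1/2-\sqrt t/8>1/8$. Its other components are at most $\sqrt{s_b}/a+\sqrt t/8$ in absolute value. So its angle with $e_0$ is $O(\sqrt{s_b}/a)$.

The term subtracted in (1) is therefore $O(\rho s_b/a^2)=O(\gamma s_b)$. By Lemma 2,
$$dist(\mathcal O(x),b)^2\ge1+s_b/2-O(\gamma s_b)>1$$
for small $\gamma$. One step discards the whole piece. ∎

### 5.3 Complexity Analysis

Boxes with very unequal sides need many steps. The next lemma shows that such boxes are rare.

**Lemma 4.** On an instance with margin $\tau$, the boxes discarded by Algorithm 1 satisfy
$$\sum_p W_p=O\big(\log^d(1/\tau)\big),\qquad\text{where } W_p=\frac{t_p^{(d-1)/2}}{a_1\cdots a_{d-1}}.$$

*Proof.* **First, we find disjoint regions.** Let
$$R_p=\{x:\|x-p\|_p\le\gamma\sqrt{t_p}\},\qquad\gamma=2^{-d}/(64d).$$
Suppose that $R_p$ meets $R_{p'}$, where $p'$ is picked later. Lemma 2 at a common point gives $t_{p'}\le3t_p$ and $\|\cdot\|_p\le4\|\cdot\|_{p'}$. Hence $\|p'-p\|_p\le8\gamma\sqrt{t_p}$, and (7) gives $p'\in X_p$. This is impossible, because $p'$ survived.

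The margin gives $t_p\ge2\tau$. So $\tau\le s_b(x)\le12$ for all $x\in R_p$ and $b\in B$.

**Second, we build a convex potential.** Put the origin at a red point, and let $Y$ be the closed ball of radius 3 about it. Let $\Gamma:Y\to\mathbb R$ be the supremum of all affine functions that are at most $|y|^2$ on $Y$ and at most $|b|^2-1$ at each $b\in B$. It is bounded and convex. Define
$$F(x)=\sum_S S\log\int_Y\exp\Big(\frac{2\langle x,y\rangle-\Gamma(y)}S\Big)\,dy,$$
where $S$ ranges over the powers of two in $[\tau,16]$.

Let $\nu_{x,S}$ be the probability measure on $Y$ whose density is proportional to the integrand. Differentiation gives
$$\nabla F(x)=2\sum_S\operatorname{mean}(\nu_{x,S}),\qquad\nabla^2F(x)=4\sum_S\frac{\operatorname{Cov}(\nu_{x,S})}S.$$
The Hessian is positive definite, so $\nabla F$ is injective. Its image lies in a ball of radius $O(\log(1/\tau))$. By a change of variables,
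$$\int_{\mathbb R^d}\det\nabla^2F(x)\,dx=O\big(\log^d(1/\tau)\big).\tag{10}$$

**Third, we bound the Hessian from below.** Fix $x\in R_p$, and put
$$\psi(y)=\Gamma(y)-2\langle x,y\rangle+|x|^2.$$
The affine function $2\langle x,y\rangle-|x|^2$ is admissible in the definition of $\Gamma$, because $s_b(x)\ge0$. Hence
$$0\le\psi(y)\le|y-x|^2,\qquad\psi(b)\le s_b(x).$$

Let $J=\{y\in Y:\psi(y)\le S\}$. For $\xi\ge1$, convexity and $\psi(x)=0$ give $\{\psi\le\xi S\}\subseteq x+\xi(J-x)$. Thus
$$\int_Ye^{-\psi/S}\,dy\le\operatorname{vol}(J)\int_0^\infty\max(1,\xi)^de^{-\xi}\,d\xi.$$
So $\nu_{x,S}$ has density at least $c/\operatorname{vol}(J)$ on $J$.

Suppose $\langle u,y\rangle$ ranges over an interval of length $\Delta$ on $J$. Shrink $J$ by a factor of 4 toward the point of $J$ where $\langle u,y\rangle$ is farthest from its mean. On the shrunken copy, the deviation from the mean is at least $\Delta/4$. The variance of $\langle u,y\rangle$ is therefore at least $c\Delta^2$.

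For $S=1$, the set $J$ contains the unit ball about $x$. For $s_b(x)\le S<2s_b(x)$, it contains both $x$ and $b$. It follows that
$$u^{\mathsf T}\nabla^2F(x)\,u\ge c\|u\|_x^2.$$

**Finally, we integrate.** Lemma 2 and (7) give $\det\nabla^2F\ge c\prod_i a_i^{-2}$ on $R_p$, and $\operatorname{vol}(R_p)\ge c\,t_p^{d/2}\prod_i a_i$. Since $a_0\le\sqrt{t_p}$, the region $R_p$ contributes at least $cW_p$ to (10). ∎

**Theorem 3.** On an instance with margin $\tau$, Algorithm 1 discards $O(\tau^{-(d-1)/2}\log^d(1/\tau))$ boxes. For $1\le k\le d-1$, it can be carried out with $O(\tau^{-\sigma}\log^d(1/\tau))$ $k$-pivot steps, where
$$\sigma=\max\Big\{d-k-1,\ \frac{d-1}2\Big\}.$$
For $k=2$ and $d\ge6$, one may take $\sigma=d-\frac72+\frac1{d-2}$. Each box and each step costs $O(n)$ operations on real numbers.

*Proof.* The first claim follows from Lemma 4 and $W_p\ge\tau^{(d-1)/2}$. For the others, let $N$ be the number of steps spent on $X_p$, and put $V=a_1\cdots a_{d-1}$. By Lemma 4, it suffices to show that
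$$N/W_p=t_p^{-(d-1)/2}\,VN=O(\tau^{-\sigma}).$$

Take $I=\{k,\dots,d-1\}$ in Lemma 3. By (8), $VN=O(a_k^{2k+1-d})$. This is $O(1)$ if $2k+1\ge d$, and $O(t_p^{-(d-2k-1)/2})$ otherwise. The general bound follows.

Now let $k=2$ and $r=d-2\ge4$. Use the better of $I=\{1,\dots,r\}$ and $I=\{2,\dots,r+1\}$. Then
$$VN=O\big(\min\{a_1^{2-r}a_2^2,\ a_1a_2^{2-r}\}\big).$$
The minimum is at most the geometric mean with weights $1-2/r$ and $2/r$. In this mean $a_2$ cancels, leaving
$$a_1^{-(r-4+2/r)}=O\big(t_p^{-(r/2-2+1/r)}\big).$$
The total exponent is $\frac{r+1}2+\frac r2-2+\frac1r=d-\frac72+\frac1{d-2}$.

Building a box takes $O(1)$ scans, and a step only tests membership in one piece. ∎

### 5.4 Overall Result

Theorems 1, 2 and 3 together give the main result.

**Theorem 4.** Up to a factor of $O(\log^d(1/\tau))$,

- $K_1(\tau)$ has order $\tau^{-(d-2)}$ for every fixed $d\ge3$;
- $K_2(\tau)$ has order $\tau^{-(d-7/2+1/(d-2))}$ for every fixed $d\ge6$.

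**Remark 1.** To reach the exponent $(d-1)/2$, it suffices to use $\lceil(d-1)/2\rceil$ pivots per step, by Theorem 3. At least $(d+1)/4$ are necessary, by Theorem 1.

**Remark 2.** No procedure that passes only $\operatorname{polylog}(1/\tau)$ bits between the two colors per step has an exponent below $(d-1)/2$. This follows from a standard reduction. Consider the $m=\Theta(\tau^{-(d-1)/2})$ points $\xi\in2\sqrt\tau\,\mathbb Z^{d-1}$ with $|\xi|\le\mu$. Encode one subset by red points $(\xi,0)$ and another by blue points $(\xi,1)$. The instance has margin $\tau$, and the answer is yes exactly when the subsets meet. Deciding this requires $\Omega(m)$ bits, even for bounded-error randomized protocols [15].

## 6 Comparison with FastMerging

**Theorem 5.** For fixed $d\ge2$, FastMerging makes $O(\tau^{-(d-1)})$ iterations on every instance with margin $\tau$. There are such instances with $n=\Theta(\tau^{-(d-1)})$ points on which it takes $\Omega(n)$ iterations and $\Omega(n^2)$ time in expectation.

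*Proof.* **First, we prove the upper bound.** Neither point of a red–blue pair at distance at most 1 is ever discarded. So a red pivot $p$ that does not produce the answer yes has $dist(p,B)-1\in[\tau,2]$, where $B$ is the original set.

By the triangle test, the pivots with $dist(p,B)-1\in[s,2s)$ are $s$-separated. The open balls of radius $s/2$ about them are disjoint and lie in $U_{1+3s}\setminus U_1$, where $U_R$ is the $R$-neighborhood of $B$.

Shrinking each Voronoi cell toward its site shows that $\operatorname{vol}(U_R)\le R^d\operatorname{vol}(U_1)$ for $R\ge1$, an argument of Kneser [16]. The shell thus has volume $O(s)$ and holds $O(s^{-(d-1)})$ pivots. Summing over $s=\tau,2\tau,4\tau,\dots$ gives the bound.

**Second, we give the instance.** Let $e$ and $f$ be the last and first coordinate vectors. Put
$$H=1+\tau,\qquad g=\mu f+\tfrac{\mu^2}4e,\qquad G=\{x\in2\tau\mathbb Z^{d-1}\times\{0\}:|x|\le\mu^3\}.$$
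Take $A=G\cup\{g,-g\}$ and $B=A+He$. Call $(x,x+He)$ an *inner pair* if $x\in G$, and an *outer pair* if $x=\pm g$.

The squared distance from $x\in A$ to $x'+He\in B$ is
$$H^2+|x'-x|^2+2H\langle x'-x,e\rangle.$$
It lies in $[H^2,H^2+4\mu^6]$ when $x,x'\in G$. For all other $x\ne x'$, it is at least $H^2+\mu^2/4$. So $MinDist(A,B)=1+\tau$.

Suppose that both outer pairs and some inner pair are intact, and that the pivot $p$ belongs to an inner pair. By these distance bounds, so does the next pivot $q$. We claim that the call breaks no pair except that of $p$. The map $x\mapsto He-x$ exchanges the colors, so we may assume that $p$ is red.

The radius of the triangle test is at most $\tau+2\mu^6$, which spares $\pm g$. If $x\in G\setminus\{p\}$ has a live partner, the radius is at most $\tau+|x-p|^2/2\le|x-p|$, which spares $x$.

For the angle test, $q-p$ is within angle $2\mu^3$ of $e$. So every point of $G$ has angle at most $\pi/2+2\mu^3$. The point $-g+\tau e$ is at distance 1 from a live blue point, so it cannot satisfy the test. Hence $\lambda\ge\pi/2+\mu/5-2\mu^3$, and the test spares $G$.

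The angle test has the same outcome along any open ray from $p$. The rays through $\pm g$ are inclined by about $\mu/4$ to $e^\perp$. Moving from $\pm g$ by $10\tau/\mu$ along its ray, in the appropriate direction, raises the last coordinate by at least $2\tau$. The squared distance to its partner becomes at most
$$H^2-4H\tau+100\tau^2/\mu^2<1.$$
So the test spares $\pm g$ as well, which proves the claim.

The first pivot lies in $G$ with probability $1-O(1/n)$. In that case, at least $|G|/2$ pairs remain intact during the first $\lfloor|G|/4\rfloor$ iterations. Each of these iterations scans $\Omega(n)$ points. ∎

**Remark 3.** For constant $MinPts$, all points of this instance are core points, and one distant noise point fixes the alignment of the grid. So GriT-DBSCAN itself can take quadratic expected time in the plane. This is consistent with [1, Theorem 4], whose bound contains the iteration count as a factor. It shows that the bound is not linear in the worst case.

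## 7 Conclusions

We have determined the optimal exponent of pivot pruning for one pivot when $d\ge3$ and for two pivots when $d\ge6$. In the latter range, better pivots and stronger tests can lower the exponent of FastMerging by exactly $\frac52-\frac1{d-2}$. A larger saving requires leaving the two-pivot model, for instance by using more pivots or by discarding boxes.

For $k\ge3$ and $d\ge2k+1$, the exponent lies between $d-2k$ and $d-k-1$, and its exact value is open. So are the two-pivot exponents for $3\le d\le5$ and the correct logarithmic factors.
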